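# A Goldreich–Levin theorem in Gaussian space and agnostic learning of periodic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Goldreich–Levin algorithm finds the large Fourier coefficients of a Boolean function from queries, and many Boolean learning algorithms rest on it. For real inputs drawn from a Gaussian, the available tools are much weaker. Continuous sparse Fourier methods need a nearly sparse signal with separated frequencies, and known agnostic query learners for two-layer networks take time exponential in the inverse accuracy.

We give a Gaussian counterpart of that algorithm. For an arbitrary bounded function on $\mathbb R^d$, it locates every frequency of norm at most $R$ and correlation at least $\varepsilon$ to within distance $O(\sqrt{\log(1/\varepsilon)})$. For any fixed $\eta>0$, it makes $O(d\,\varepsilon^{-2-\eta}\log R)$ non-adaptive queries and runs in time $\mathrm{poly}(d,\log R,1/\varepsilon)$. The distance is optimal up to a constant, and the query count up to the factor $\varepsilon^{-\eta}$. As a consequence, two-layer networks with bounded output weights and periodic or unknown Lipschitz activations are agnostically learnable from queries in fully polynomial time. If each neuron is $s$-sparse, the factor $d$ in the query count drops to $s\log(ed/s)$.

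## 1. Introduction

### 1.1 Setup

Goldreich and Levin [1] showed how to list all parities that correlate with a function on the Boolean cube, given query access to it. Their algorithm leads to polynomial-time learning of functions with small Fourier $\ell_1$-norm [2], even under agnostic noise [3].

For real-valued data, the standard reference distribution is $\gamma=\mathcal N(0,I_d)$, and the sinusoids $e_\xi(x)=\exp(i\langle\xi,x\rangle)$ take the place of parities. Write
$$\hat f(\xi)=\mathbb E_{x\sim\gamma}\big[f(x)\overline{e_\xi(x)}\big],\qquad \Omega=\{\xi\in\mathbb R^d:\ \|\xi\|_0\le s,\ \|\xi\|_2\le R\}.$$
The choice $s=d$ imposes no sparsity. We call $\xi\in\Omega$ *heavy* if $|\hat f(\xi)|\ge\varepsilon$. The analogues of functions with small Fourier $\ell_1$-norm are the cosine networks of arbitrary width,
$$\sum_j a_j\cos(\langle\xi_j,x\rangle+\beta_j),\qquad \sum_j|a_j|\le\Lambda,\quad \xi_j\in\Omega. \tag{1.1}$$
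These networks underlie Barron's approximation theorem [4] and random Fourier features [5].

Independent samples are unlikely to suffice for learning them efficiently. An efficient learner for one cosine neuron with $\|\xi\|_2$ of order $\sqrt d$, under slight adversarial noise, would yield efficient quantum algorithms for worst-case lattice problems [6]. With queries, the agnostic learner of [7] takes time $\mathrm{poly}(d)\,2^{\mathrm{poly}(K/\varepsilon)}$ for a single neuron with an unknown $K$-Lipschitz link. For a periodic neuron, $K$ grows with the frequency.

This leaves two questions. Can the heavy frequencies of an arbitrary bounded function be located in polynomial time, with an error independent of $d$? Can two-layer networks be learned agnostically from queries in time polynomial in all parameters?

### 1.2 Contributions

We answer both questions affirmatively. All our queries are chosen before any answer is seen, and each is marginally a standard Gaussian vector.

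Theorem 2.3 produces a list of $\mathrm{poly}(1/\varepsilon)$ points that covers all heavy frequencies with radius $O(\sqrt{\log(1/\varepsilon)})$. It uses $O(s\log(ed/s)\,\varepsilon^{-2-\eta}\log R)$ queries and assumes only that the answers are bounded. Proposition 2.4 shows that, for $s=d$, the radius is optimal up to a constant. It also shows that the query count is nearly optimal for large $d$ and $R$, even among adaptive algorithms.

Theorem 3.3 learns the class (1.1) to excess squared error $\varepsilon$ in time $\mathrm{poly}(d,\log R,\Lambda/\varepsilon)$, with a number of queries linear in $s\log(ed/s)\log R$. Corollary 3.4 extends this to unknown Lipschitz activations. In particular, it covers sparse single-index models with an unknown non-monotone link.

The results are theoretical, and the exponents of our polynomial bounds are very large. The learner is improper: its output is efficiently computable but is not itself a two-layer network.

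### 1.3 Techniques

The first difficulty is that a heavy sinusoid may carry only an $\varepsilon^2$ fraction of the energy of $f$. The Boolean algorithm guesses the parity on a few random seeds and averages over their subset sums, which are pairwise independent. Signed sums of Gaussian seeds are correlated, so the analogous average does not isolate a sinusoid. We show that it isolates a sinusoid *multiplied by a polynomial of degree* $k=O(\log(1/\varepsilon))$. Such a polynomial changes little when its argument is rotated by an angle of order $1/\sqrt k$. It therefore nearly cancels when we compare phases at two nearby points.

These comparisons give corrupted values of $\exp(it\langle b,\xi\rangle)$, for directions $b$ and small scalings $t$ of our choice. The second difficulty is that the phases wrap around. We use the two-stage decoding scheme of Soltani and Hegde [8]: observe each projection at several scalings, estimate each projection separately by matched filtering, and then run sparse recovery. We need a version that tolerates adversarial errors and runs in time polylogarithmic in $R$. We obtain it by combining small matched filters with Chinese remaindering with errors [9].

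For learning, we divide out a listed sinusoid, which leaves a frequency of small norm. Smoothed gradients, as in [7], reduce the dimension to $\mathrm{poly}(1/\varepsilon)$. We then avoid an exponential search by sequential low-rank truncation. This is the tensor-train method [10], versions of which have been used to learn mixtures [11] and quantum states [12].

### 1.4 Comparison with prior work

The Goldreich–Levin algorithm has been extended to finite abelian groups [13], and it has non-adaptive, attribute-efficient versions [14]. These results use the uniform measure on a group, under which distinct characters are orthogonal.

Continuous sparse Fourier transforms recover separated tones in noise. Price and Song [15] treat $d=1$, and Jin, Liu and Song [16] treat higher dimensions at a cost exponential in $d$. Kalavasis, Kothari, Li and Zampetakis [17] achieve polynomial time. They require an observation radius of order $d^{5/2}$ divided by the separation, and they recover tones whose amplitude exceeds the largest queried noise value. We need no separation, and the rest of the signal may be far larger than the tone. The "Gaussian Goldreich–Levin" problem of [18] is a different one, which asks for large coefficients in the Hermite basis.

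Chen, Klivans and Meka [19] learn two-layer ReLU networks in polynomial time from exact queries. Liu [20] handles general activations by a search in Fourier space, assuming that the oracle is close to a sum of ridge functions. The closest agnostic result is that of Diakonikolas, Kane, Kontonis, Tzamos and Zarifis [7]. It applies to general multi-index models, which we do not treat. For single-index models and two-layer networks with bounded labels, we replace its exponential dependence on $1/\varepsilon$ by a polynomial one.

## 2. Query model and Algorithm

A query $x\in\mathbb R^d$ returns a random $y\in\mathbb C$ with $|y|\le1$. Its law depends only on $x$, and answers are independent given the queries. We set $f(x)=\mathbb E[y\mid x]$. Deterministic oracles are a special case.

Throughout, $\varepsilon,\delta\in(0,1/2]$, $R\ge2$ and $q=s\log(ed/s)$. Logarithms are natural. Vector norms are Euclidean, and function norms are $L^2$ norms under the Gaussian measure. Arithmetic on reals, rounding, elementary functions and Gaussian sampling have unit cost.

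We use two standard facts [21].

* **(F1)** Let $g=\sum_j g_j$ be the decomposition by Hermite degree, and let $x,x'$ be $a$-correlated standard Gaussian vectors. Then $\mathbb E\,g(x)\overline{g(x')}=\sum_j a^j\|g_j\|^2$.
* **(F2)** A polynomial $P$ of degree at most $k$ in independent standard Gaussians satisfies $\mathbb E|P|^4\le9^k(\mathbb E|P|^2)^2$. The complex case follows from the real case by the triangle inequality.

We describe the two decoding stages first, and then the queries that feed them.

### 2.1 Line spectral estimation

We need the following theorem from [9]. Let $p_1<\dots<p_\nu$ be primes and let $j<\nu$. An integer in $[0,p_1\cdots p_j)$ can be recovered in polynomial time from its $\nu$ residues if fewer than $(\nu-j)\log p_1/(\log p_1+\log p_\nu)$ of them are wrong.

**Lemma 2.1 (Robust tone estimation).** *Let $0<T\le1$, $V\ge2$ and $c_0=10^{-4}$. There are times $t_1,\dots,t_L\in[0,T]$ with $L=O(\log V)$, constructible in expected time $\mathrm{poly}(L)$, and a $\mathrm{poly}(L)$-time decoder mapping $u\in\mathbb C^L$ to $\hat v\in[-V,V]$, with the following property. If $|v|\le V$ and $\frac1L\sum_l|u_l-e^{it_lv}|^2\le c_0$, then $|\hat v-v|\le1/T$.*

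*Proof.* Take the $\nu$ primes in $(p_0,2p_0]$, where $p_0=C\log V$. By Chebyshev's estimates, $\nu=\Theta(p_0/\log p_0)$. For large $C$, the product of the smallest $\lfloor\nu/2\rfloor$ of these primes exceeds $2V+1$. After a shift, the theorem above recovers any integer in $[-V,V]$ when fewer than $\nu/6$ residues are wrong.

For each prime $p$, choose a multiset $A_p$ of $h=O(\log p_0)$ elements of $\{0,\dots,p-1\}$ such that
$$\Big|\frac1h\sum_{a\in A_p}e^{2\pi iaj/p}\Big|\le\frac12\qquad\text{for all }j\not\equiv0\pmod p.$$
By Hoeffding's inequality, a random multiset works with probability at least $1/2$, and the condition can be checked directly. Use the $\nu h$ times $Ta/p$, together with $\nu h$ copies of $T$. Thus $L=2\nu h=O(\log V)$, and each half of the samples has mean squared error at most $2c_0$.

The average of the second half is within $\sqrt{2c_0}$ of $e^{iTv}$. Let $\beta\in(-\pi,\pi]$ be its argument. Then $|Tv-\beta-2\pi n|\le0.02$ for some integer $n$ with $|n|\le V$.

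Multiply the sample at time $Ta/p$ by $e^{-ia\beta/p}$. By Markov's inequality, all but a $0.005$ fraction of the primes have original root-mean-square error at most $0.2$. For these primes, the modified samples are within $0.22$ of $(e^{2\pi ian/p})_{a\in A_p}$ in root mean square. Their correlation with the template $(e^{2\pi iaj/p})_{a\in A_p}$ has modulus at least $0.78$ if $j\equiv n$, and at most $0.72$ otherwise.

The best template therefore gives $n\bmod p$ for these primes, and we recover $n$. Return $(\beta+2\pi n)/T$, clipped to $[-V,V]$. On inputs where decoding fails, return $0$. ∎

### 2.2 Sparse recovery

Some projections will be decoded incorrectly. We treat their errors as a second sparse vector, as in [22], and use iterative hard thresholding [23].

**Lemma 2.2 (Recovery with outliers).** *There are absolute constants $\kappa\in(0,1)$ and $C$ with the following property. Let $m=\lceil Cq\rceil$, $V=2R/\sqrt\kappa$ and $0<T\le1$. With probability at least $3/4$, a standard Gaussian matrix $B\in\mathbb R^{m\times d}$ is* good, *meaning that for every $w\in\Omega$:*

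1. *At most $\kappa m/2$ entries of $Bw$ exceed $V$ in magnitude.*
2. *Given any $\hat v\in[-V,V]^m$ that is within $1/T$ of $Bw$ in all but $\kappa m$ entries, a $\mathrm{poly}(d,\log R)$-time algorithm returns an $s$-sparse $\hat w$ with $\|\hat w-w\|\le7/T$.*

*Proof.* Let $A=[B/\sqrt m,\ I_m]$. We use the standard bounds on Gaussian singular values [24], with $t=\sqrt m/50$. A fixed set of at most $3s$ columns of $B$ has singular values within $\sqrt{3s}+t$ of $\sqrt m$, except with probability $2e^{-t^2/2}$. Its restriction to a fixed set of at most $3\kappa m$ rows has norm at most $\sqrt{3\kappa m}+\sqrt{3s}+t$, except with probability $e^{-t^2/2}$.

There are at most $e^{3q}$ column sets and $(e/(3\kappa))^{3\kappa m}$ row sets to consider. For small $\kappa$ and large $C$, a union bound shows that with probability at least $3/4$,
$$\big|\|Au\|^2-\|u\|^2\big|\le\|u\|^2/4 \tag{2.1}$$
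for all $u=(w,o)$ with $\|w\|_0\le3s$ and $\|o\|_0\le3\kappa m$. In particular, $\|Bw\|^2\le\frac54mR^2$ on $\Omega$, which gives the first claim.

For the second, write $\hat v/\sqrt m=Au^*+\zeta$, where $u^*=(w,o)$, $\|o\|_0\le\kappa m$, $\|\zeta\|\le1/T$ and $\|u^*\|=O(R)$. Start from $u=0$. At each step, form $p=u+A^\top(\hat v/\sqrt m-Au)$. Let $u^+$ keep the $s$ largest-magnitude entries of the first block of $p$ and the $\lfloor\kappa m\rfloor$ largest of the second.

Let $I$ be the union of the supports of $u^+$ and $u^*$. Optimality of thresholding gives $\|u^+-p_I\|\le\|u^*-p_I\|$. Also $p-u^*=(\mathrm{Id}-A^\top A)(u-u^*)+A^\top\zeta$. Hence (2.1) gives
$$\|u^+-u^*\|\le2\|p_I-u^*\|\le\tfrac12\|u-u^*\|+3\|\zeta\|.$$
After $O(\log R)$ steps, the error is at most $7/T$. ∎

### 2.3 Isolating one frequency

Fix $\eta\in(0,1]$ and put $c_1=\kappa c_0/384$. Set
$$k=\Big\lceil\frac\eta5\log\frac1\varepsilon\Big\rceil,\qquad \alpha=\frac{c_1e^{-10/\eta}}{4e},\qquad r=\Big\lceil\frac k{\alpha^2}\Big\rceil,$$
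$$Q=\Big\lceil\frac{2\pi}\alpha\Big\rceil,\qquad N=\Big\lceil\frac{2e^k}{c_1\varepsilon^2}\Big\rceil,\qquad T=\sqrt{\frac{c_1}k}.$$
These choices ensure
$$(2\alpha)^k+1/N\le c_1\varepsilon^2e^{-k}. \tag{2.2}$$
Take $m,V$ from Lemma 2.2 and $t_1,\dots,t_L$ from Lemma 2.1. Write $\mathrm{ph}(a)=a/|a|$, with $\mathrm{ph}(0)=1$.

> **Algorithm 1: Gauss-GL**
>
> **Inputs:** the oracle, $s,R,\varepsilon,\delta,\eta$. **Output:** a list of $s$-sparse vectors.
>
> Run $\lceil16\cdot9^k\log(2/(\varepsilon^2\delta))\rceil$ independent trials of the following.
>
> **Queries.** Draw independent standard Gaussian $z\in\mathbb R^d$, $G\in\mathbb R^{d\times r}$ and $B\in\mathbb R^{m\times d}$, with rows $b_j$. Put $z_{jl}^\pm=\sqrt{1-t_l^2}\,z\pm t_lb_j$. For each of these points $z'$, draw $N$ fresh uniform $\sigma\in\{\pm1\}^r$ and query
> $$x(z',\sigma)=\sqrt\alpha\,z'+\sqrt{(1-\alpha)/r}\;G\sigma.$$
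>
> Draw $\omega$ uniformly from $[0,2\pi)^r$. For every $\theta\in\omega+\frac{2\pi}Q\{0,\dots,Q-1\}^r$:
>
> **Stage 1: Filtering.** Let $H(z')$ be the average of $y\,e^{-i\langle\theta,\sigma\rangle}$ over the $N$ queries for $z'$. Put $u_{jl}=\mathrm{ph}(H(z_{jl}^+))\,\overline{\mathrm{ph}(H(z_{jl}^-))}$.
>
> **Stage 2: Tone estimation.** For each $j$, decode $\hat v_j$ from $(u_{jl})_l$ by Lemma 2.1.
>
> **Stage 3: Sparse recovery.** Compute $\hat w$ from $\hat v$ by Lemma 2.2, and add $\hat w/(2\sqrt\alpha)$ to the list.

**Theorem 2.3 (Query complexity of Gauss-GL).** *Gauss-GL makes*
$$O_\eta\big(q\,\varepsilon^{-2-\eta}\log R\,\log(1/\delta)\big)$$
*non-adaptive queries, each distributed as $\gamma$. It outputs at most $\varepsilon^{-O_\eta(1)}\log(1/\delta)$ vectors, in time $\varepsilon^{-O_\eta(1)}\mathrm{poly}(d,\log R)\log(1/\delta)$. With probability at least $1-\delta$, every heavy frequency is within $O_\eta(\sqrt{\log(1/\varepsilon)})$ of one of them.*

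*Proof.* A trial makes $2mLN$ queries and tries $Q^r=\varepsilon^{-O_\eta(1)}$ guesses. Since $(9e)^k=O(\varepsilon^{-0.64\eta})$, the resource bounds follow. Every query is a combination of independent standard Gaussian vectors whose squared coefficients sum to one.

Fix a heavy $\xi$ and consider one trial. Put $g=f\,\overline{e_\xi}$, so that $\|g\|\le1$ and $|\mathbb Eg|\ge\varepsilon$.

*Step 1: the correct guess.* Let $\theta$ be the grid point nearest to $\phi=\sqrt{(1-\alpha)/r}\,G^\top\xi$, coordinatewise modulo $2\pi$. Write $\Delta\equiv\phi-\theta$, with $\Delta\in[-\pi/Q,\pi/Q)^r$. Because of the shift $\omega$, the vector $\Delta$ is uniform and independent of $z,G,B$, the signs and the answers. We condition on $\Delta$.

Split $g=g_{\le k}+g_{>k}$ by Hermite degree, and define
$$P(z')=\mathbb E_\sigma\big[g_{\le k}(x(z',\sigma))\,e^{i\langle\Delta,\sigma\rangle}\big].$$
This is a polynomial of degree at most $k$ in $(z',G)$, with mean $(\mathbb Eg)\prod_a\cos\Delta_a$. We have $\cos t\ge e^{-t^2}$ for $|t|\le1$, and $\|\Delta\|^2\le r\alpha^2/4\le k/2$. Therefore
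$$S:=\mathbb E|P(z)|^2\ge\varepsilon^2e^{-k}. \tag{2.3}$$

*Step 2: the filter removes high degrees.* At each queried point $z'$,
$$H(z')=e^{i\sqrt\alpha\langle\xi,z'\rangle}\big(P(z')+E(z')\big).$$
Here $E(z')$ is the sum of $\mathbb E_\sigma[g_{>k}(x(z',\sigma))e^{i\langle\Delta,\sigma\rangle}]$ and a sampling error. Given $z'$ and $G$, the sampling error has mean zero and variance at most $1/N$.

For fixed $\sigma,\sigma'$, the vectors $x(z',\sigma)$ and $x(z',\sigma')$ have correlation $a=\alpha+(1-\alpha)\langle\sigma,\sigma'\rangle/r$. By (F1), the high-degree term has second moment at most $\mathbb E_{\sigma,\sigma'}|a|^k$. Khintchine's inequality gives $(\mathbb E|a|^k)^{1/k}\le\alpha+\sqrt{k/r}\le2\alpha$. By (2.2) and (2.3),
$$\mathbb E|E(z')|^2\le c_1S. \tag{2.4}$$

*Step 3: the polynomial is locally stable.* The points $z$ and $z_{jl}^\pm$ have correlation $\sqrt{1-t_l^2}$. Applying (F1) for fixed $G$ gives
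$$\mathbb E|P(z_{jl}^\pm)-P(z)|^2\le2\big(1-(1-t_l^2)^{k/2}\big)S\le2kT^2S=2c_1S.$$
Let $Z_{jl}^\pm=P(z_{jl}^\pm)+E(z_{jl}^\pm)-P(z)$, and let $Y$ be the average of $|Z_{jl}^\pm|^2$ over $j$, $l$ and both signs. Together with (2.4), the last display gives $\mathbb EY\le6c_1S$. Define
$$X=|P(z)|^2\,\mathbf 1\{B\text{ is good}\}-\frac Y{12c_1}.$$
Since $B$ is independent of $P(z)$, we have $\mathbb EX\ge3S/4-S/2=S/4$. On the other hand, Cauchy–Schwarz and (F2) give
$$\mathbb EX\le\mathbb E\big[|P(z)|^2\mathbf 1\{X>0\}\big]\le3^kS\sqrt{\Pr(X>0)}.$$
So $X>0$ with probability at least $9^{-k}/16$. On this event, $B$ is good and $Y<12c_1|P(z)|^2$.

*Step 4: decoding.* Assume $X>0$, and let $w=2\sqrt\alpha\,\xi\in\Omega$. Since $z_{jl}^+-z_{jl}^-=2t_lb_j$, the inequality $|\mathrm{ph}(a)-\mathrm{ph}(a')|\le2|a-a'|/|a'|$ gives
$$\big|u_{jl}-e^{it_l\langle b_j,w\rangle}\big|\le\frac{2(|Z_{jl}^+|+|Z_{jl}^-|)}{|P(z)|}.$$
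The mean square of the left side is at most $16Y/|P(z)|^2<192c_1=\kappa c_0/2$. Thus at most $\kappa m/2$ rows have mean squared error above $c_0$. At most $\kappa m/2$ rows have $|\langle b_j,w\rangle|>V$. Lemma 2.1 decodes every other row to within $1/T$. By Lemma 2.2, the trial lists a vector whose distance from $\xi$ is at most
$$\frac7{2T\sqrt\alpha}=O_\eta\big(\sqrt{\log(1/\varepsilon)}\big).$$
The probability that all trials fail for $\xi$ is at most $\varepsilon^2\delta/2$.

*Step 5: all heavy frequencies at once.* Consider $n$ heavy frequencies at pairwise distance at least $\sqrt{2\log(2/\varepsilon^2)}$. Since $\langle e_\xi,e_{\xi'}\rangle=e^{-\|\xi-\xi'\|^2/2}$, the Gram matrix of their sinusoids has norm at most $1+n\varepsilon^2/2$. As $\|f\|\le1$, we get $n\varepsilon^2\le1+n\varepsilon^2/2$, so $n\le2/\varepsilon^2$. Take a union bound over a maximal such family. Every heavy frequency lies within $\sqrt{2\log(2/\varepsilon^2)}$ of one of its members. ∎

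### 2.4 Lower bounds

**Proposition 2.4 (Optimality).** *Let $s=d$. Suppose that, for every oracle, a possibly adaptive algorithm makes at most $n$ queries and outputs at most $M$ points that cover all heavy frequencies with radius $D$, with probability at least $1/2$.*

1. *If $M<2^d$ and $R\ge\sqrt{2\log(1/\varepsilon)}$, then $D\ge\frac12\sqrt{2\log(1/\varepsilon)}$.*
2. *The number of queries satisfies $n\ge\big(d\log(R/(2D))-\log(4M)\big)/(8\varepsilon^2)$.*

*Proof.* For $f\equiv1$, the heavy frequencies form a ball of radius $\sqrt{2\log(1/\varepsilon)}$. Comparing volumes gives the first claim.

For the second, choose $\xi$ uniformly from a subset of $\Omega$ with pairwise distances greater than $2D$ and size $W\ge(R/(2D))^d$. Let the answers be signs with mean $2\varepsilon\cos\langle\xi,x\rangle$. Then $\hat f(\xi)=\varepsilon(1+e^{-2\|\xi\|^2})\ge\varepsilon$.

The law of each answer has relative entropy at most $4\varepsilon^2$ from a fair sign. So the transcript carries at most $4n\varepsilon^2$ nats about $\xi$. Each output point covers at most one candidate, and Fano's inequality for lists gives $4n\varepsilon^2\ge\frac12\log(W/M)-\log2$. ∎

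## 3. Extension to agnostic learning

Let $D=O(\sqrt{\log(1/\varepsilon)})$, with $D\ge1$, be the radius in Theorem 2.3 for $\eta=1$. Thus $e^{D^2}=\mathrm{poly}(1/\varepsilon)$. The polynomial bounds below depend on this, and hence on the optimal radius.

Suppose that a listed vector $c$ is within $D$ of a heavy $\xi$. Multiplying answers by $\overline{e_c(x)}$ gives an oracle for $g=f\,\overline{e_c}$. The vector $v=\xi-c$ satisfies
$$\|v\|_0\le2s,\qquad\|v\|\le D,\qquad|\hat g(v)|\ge\varepsilon. \tag{3.1}$$
The value $\hat g(0)$ may still vanish, so $e_c$ need not correlate with $f$. The next two steps construct a function that does.

### 3.1 Dimension reduction

**Lemma 3.1.** *Under (3.1), $q\cdot\mathrm{poly}(1/\varepsilon)$ non-adaptive queries and $\mathrm{poly}(d/\varepsilon)$ time suffice to find a subspace $U$ of dimension at most $p=\mathrm{poly}(1/\varepsilon)$ with the following property. With probability at least $1/2$, the projection $v'$ of $v$ onto $U$ satisfies $|\hat g(v')|\ge\varepsilon/2$.*

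*Proof.* For independent $z,b\sim\gamma$, put
$$g^\circ(z)=\mathbb E_b\,g\big((z+b)/\sqrt2\big),\qquad a(z)=\nabla g^\circ(z)=\mathbb E_b\big[g\big((z+b)/\sqrt2\big)\,b\big].$$
Bessel's inequality gives $\|a(z)\|\le1$. Conditioning on $(z+b)/\sqrt2$ shows that
$$\mathcal G(u):=e^{\|u\|^2/2}\hat g(u)=\mathbb E\big[g^\circ(z)\,e^{-i\sqrt2\langle u,z\rangle+\|u\|^2}\big].$$
Differentiating in a real direction $w$ and integrating by parts in $z$, we obtain
$$\partial_w\mathcal G(u)=-i\sqrt2\;\mathbb E\big[\langle a(z),w\rangle\,e^{-i\sqrt2\langle u,z\rangle+\|u\|^2}\big].$$
The segment from $v'$ to $v$ lies in the ball of radius $D$. It is therefore enough to ensure
$$\mathbb E_z|\langle a(z),v-v'\rangle|\le\varepsilon e^{-D^2}/3. \tag{3.2}$$
Indeed, (3.2) gives $|\mathcal G(v)-\mathcal G(v')|\le\varepsilon/2$. Since $\|v'\|\le\|v\|$, this implies $|\hat g(v')|\ge\varepsilon/2$.

Let $J=\lceil(42De^{D^2}/\varepsilon)^2\rceil$ and $\rho=J^{-1/2}$. Draw independent $z_1,\dots,z_J\sim\gamma$. For each $j$, let $\bar a_j$ be the average of $y\,b$ over queries $(z_j+b)/\sqrt2$ with fresh $b$.

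The vectors $y\,b$ are $O(1)$-subgaussian. By a union bound over a net of sparse unit vectors, $q\cdot\mathrm{poly}(J)$ queries ensure the following event with probability at least $1-\rho$:
$$\|(\bar a_j-a(z_j))_I\|\le\rho\quad\text{for all }j\text{ and all }I\subseteq[d]\text{ with }|I|\le sJ^2+2s. \tag{3.3}$$

Start with $I_0=\emptyset$ and $U_0=\{0\}$. Obtain $I_j$ by adding to $I_{j-1}$ the $\min(sJ,d)$ coordinates where $\bar a_j$ has largest modulus. Obtain $U_j$ by adjoining to $U_{j-1}$ the real and imaginary parts of $(\bar a_j)_{I_j}$.

Let $v_j$ be the projection of $v$ onto $U_j$, and let $w=v-v_{j-1}$. This vector has norm at most $D$ and equals $v$ outside $I_{j-1}$. On the event (3.3),
$$|\langle a(z_j)-\bar a_j,w\rangle|\le\rho D,\qquad |\langle(\bar a_j)_{I_j},w\rangle|\le2\|v_j-v_{j-1}\|,$$
$$|\langle(\bar a_j)_{I_j^c},w\rangle|\le\frac2{\sqrt{sJ}}\,\|v\|_1\le3\rho D.$$
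The increments $v_j-v_{j-1}$ are orthogonal, so their squared norms sum to at most $D^2$. Hence the average of $|\langle a(z_j),v-v_{j-1}\rangle|$ over $j$ is at most $6\rho D$ on (3.3). It is always at most $D$, so its expectation is at most $7\rho D$.

Output $U=U_{j-1}$ for a uniformly random $j$, and let $p=2J$. Since $z_j$ is independent of $U_{j-1}$, the left side of (3.2) has expectation at most $7\rho D$. Markov's inequality gives (3.2) with probability at least $1/2$. ∎

### 3.2 Low-rank approximation

Set
$$n=\lceil16D^4/\varepsilon^2\rceil,\qquad M=\lceil192n^2/\varepsilon^2\rceil,\qquad\mu=\varepsilon/(8\sqrt M).$$
For independent $x_1,\dots,x_n\sim\gamma$, write $x=n^{-1/2}\sum_jx_j$ and $F(x_1,\dots,x_n)=g(x)$.

**Lemma 3.2.** *Suppose that a given subspace $U$ of dimension at most $p$ contains a vector $v'$ with $\|v'\|\le D$ and $|\hat g(v')|\ge\varepsilon/2$. From $\mathrm{poly}(1/\varepsilon)$ non-adaptive queries that do not depend on $U$, we can construct a unit-norm function $\Phi(x_1,\dots,x_n)$ such that $|\langle F,\Phi\rangle|\ge\mu$ with probability at least $1/(2M)$. Construction and evaluation take time $\mathrm{poly}(d/\varepsilon)$.*

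*Proof.* Let $\mathcal A_j$ be the complex span of $1$ and the functions $\langle u,x_j\rangle$ with $u\in U$. Put $\tau=\|v'\|^2/n$. The projection of $\exp(i\langle v',x_j\rangle/\sqrt n)$ onto $\mathcal A_j$ is
$$\chi_j=e^{-\tau/2}\big(1+i\langle v',x_j\rangle/\sqrt n\big),\qquad 1-\tau^2\le\|\chi_j\|^2\le1.$$
So $\chi=\prod_j\chi_j$ is the projection of $e_{v'}(x)$ onto $\bigotimes_j\mathcal A_j$. It follows that $\|e_{v'}-\chi\|^2\le n\tau^2\le\varepsilon^2/16$, and $|\langle F,\chi\rangle|\ge\varepsilon/4$.

We build spaces $\mathcal V_j$ of functions of $x_{\le j}$, each of dimension at most $M$. Let $\mathcal V_0$ be the constants. At step $j$, let $(\varphi_a)$ be the product orthonormal basis of $\mathcal W_j=\mathcal V_{j-1}\otimes\mathcal A_j$. Define
$$C_a(x_{>j})=\mathbb E[F\,\overline{\varphi_a}\mid x_{>j}],\qquad\Gamma_{ab}=\mathbb E[C_a\overline{C_b}].$$
The matrix $\Gamma$ is positive semidefinite, and its trace is at most $1$ by Bessel's inequality.

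To estimate $\Gamma$, query $F$ at $(x_{\le j},x_{>j})$ and at $(x'_{\le j},x_{>j})$, with independent prefixes. If the answers are $y$ and $y'$, then $y\,\overline{y'}\,\overline{\varphi_a(x_{\le j})}\,\varphi_b(x'_{\le j})$ has mean $\Gamma_{ab}$ and second moment at most $1$. Average over $2nM^4(p+1)^2$ fresh pairs and take the Hermitian part. By Markov's inequality in Frobenius norm, the result $\hat\Gamma$ satisfies $\|\hat\Gamma-\Gamma\|\le1/M$ except with probability $1/(2n)$. Let $\mathcal V_j$ be spanned by the functions given by the top $M$ eigenvectors of $\hat\Gamma$, keeping all of them if there are fewer.

With probability at least $1/2$, all $n$ estimates are accurate. Then every unit coefficient vector $u$ orthogonal to those kept satisfies
$$u^*\Gamma u\le\lambda_{M+1}(\Gamma)+2/M\le3/M.$$
Consequently, $|\langle F,\varphi\,\chi_{j+1}\cdots\chi_n\rangle|\le\sqrt{3/M}$ for every $\varphi\in\mathcal W_j$ that is orthogonal to $\mathcal V_j$ and has norm at most $1$.

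Let $\psi_0=1$, and let $\psi_j$ be the projection of $\psi_{j-1}\chi_j$ onto $\mathcal V_j$. Apply the last bound to $\varphi=\psi_{j-1}\chi_j-\psi_j$ and sum over $j$. This gives
$$|\langle F,\psi_n\rangle|\ge\varepsilon/4-n\sqrt{3/M}\ge\varepsilon/8.$$
Since $\|\psi_n\|\le1$, some basis element of $\mathcal V_n$ has correlation at least $\mu$ with $F$. Output a uniformly random basis element. It is evaluated by $n$ matrix-vector products. ∎

### 3.3 The learner

**Theorem 3.3 (Agnostic learning of cosine networks).** *Let the answers lie in $[-1,1]$, and let $\Lambda\ge1$. There is an algorithm that makes*
$$q\log R\cdot\mathrm{poly}(\Lambda/\varepsilon)\log(1/\delta)$$
*non-adaptive queries, each distributed as $\gamma$, and outputs $h:\mathbb R^d\to[-1,1]$. With probability at least $1-\delta$,*
$$\mathbb E(y-h(x))^2\le\inf_{h^*}\mathbb E(y-h^*(x))^2+\varepsilon,$$
*where $x\sim\gamma$ and $h^*$ ranges over (1.1). Training and evaluation take time $\mathrm{poly}(d,\log R,\Lambda/\varepsilon,\log(1/\delta))$.*

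*Proof.* We first give a weak learner. Suppose that $f$ has a heavy frequency. Run Gauss-GL with $\eta=1$ and $\delta=1/2$, choose $c$ uniformly from its list, and apply Lemmas 3.1 and 3.2. With probability $\varepsilon^{O(1)}$, we have $|\mathbb E\,f(x)\,\overline{e_c(x)\Phi}|\ge\mu$.

Since $f$ is real, one of the four functions $\pm\mathrm{Re}(e_c\Phi)$, $\pm\mathrm{Im}(e_c\Phi)$ has correlation at least $\mu/2$ with $f$. Choose one at random and call it $\Psi$. As $\mathbb E\Psi^2\le1$, clipping $\Psi$ to $[-4/\mu,4/\mu]$ changes the correlation by at most $\mu/4$. For the right choice, rescaling gives a $[-1,1]$-valued function of $x_1,\dots,x_n$ with correlation at least $\mu^2/16$.

The vectors $x_j-x/\sqrt n$ are jointly independent of $x$. Sample them once and fix them. This yields $\varphi:\mathbb R^d\to[-1,1]$, and $\mathbb Ef\varphi\ge\mu^2/32$ with probability at least $\mu^2/32$. In all, the weak learner attains correlation $\varepsilon^{O(1)}$ with probability $\varepsilon^{O(1)}$.

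We now use a standard boosting argument. Put $\varepsilon_1=\varepsilon/(8\Lambda)$. Let $\beta=\varepsilon_1^{O(1)}$ be the weak learner's correlation at accuracy $\varepsilon_1$, decreased if necessary so that $\beta\le\varepsilon/4$. Start with $h=0$ and repeat the following round.

1. Run the weak learner $\mathrm{poly}(1/\varepsilon_1)\log(1/\delta)$ times on the oracle $(y-h(x))/2$. Take its outputs, together with $-h$, as candidates.
2. Using fresh queries, estimate $\mathbb E(y-h)\varphi$ to within $\beta/4$ for every candidate $\varphi$.
3. If some estimate is at least $3\beta/4$, replace $h$ by the corresponding $h+\beta\varphi/2$, clipped to $[-1,1]$. Otherwise stop.

When the estimates are accurate, each update lowers the squared error by at least $\beta^2/4$. So $\lfloor4/\beta^2\rfloor+1$ rounds suffice. With probability at least $1-\delta$, all estimates in these rounds are accurate, and the weak learner succeeds in every round whose oracle has an $\varepsilon_1$-heavy frequency.

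At termination, therefore, $|\widehat{f-h}(\xi)|<2\varepsilon_1$ for all $\xi\in\Omega$, and $\mathbb E(f-h)h\ge-\beta$. For any $h^*$ of the form (1.1),
$$\mathbb E(y-h^*)^2-\mathbb E(y-h)^2\ge2\,\mathbb E(f-h)(h-h^*)\ge-2\beta-4\Lambda\varepsilon_1\ge-\varepsilon.$$

Finally, $h$, $c$, $U$ and the spaces $\mathcal V_j$ affect only how answers are processed. All query locations can thus be drawn in advance. ∎

**Corollary 3.4 (Unknown activations).** *Let $K\ge1$. Consider networks $\sum_ja_j\sigma_j(\langle w_j,x\rangle)$ with $\sum_j|a_j|\le\Lambda$, where each $\sigma_j$ is an unknown $K$-Lipschitz function with $|\sigma_j(0)|\le1$. Suppose that each neuron satisfies one of the following:*

* *(a) $\sigma_j$ is $2\pi$-periodic and $w_j\in\Omega$;*
* *(b) $w_j$ is $s$-sparse and $\|w_j\|\le1$.*

*Then Theorem 3.3 holds for this class, with $\Lambda K/\varepsilon$ in place of $\Lambda/\varepsilon$ in the resource bounds.*

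*Proof.* Let $A=C\Lambda K/\varepsilon$ for a large constant $C$.

In case (a), the Fourier series coefficients of the activation satisfy $|\hat\sigma_0|\le1+\pi K$ and $\sum_ll^2|\hat\sigma_l|^2\le K^2$. By Cauchy–Schwarz, their absolute sum is $O(K)$, and truncating at $|l|\le A^4$ causes uniform error $O(K/A^2)$.

In case (b), extend the restriction of $\sigma$ to $[-A,A]$ by reflection to a $4A$-periodic function. This changes $\sigma(t)$ by at most $2K(|t|-A)_+\le2Kt^2/A$, so it changes the neuron by $O(K/A)$ in $L^2(\gamma)$. Rescaling the period reduces to case (a), with Lipschitz constant $O(KA)$.

Each network in the class is thus within $O(\Lambda K/A)\le\varepsilon/6$ in $L^2(\gamma)$ of a cosine network with output weight $O(\Lambda KA)$ and $s$-sparse frequencies of norm at most $A^4R$. The zero network has squared error at most $1$, so only networks with error at most $1$ matter. For those, the approximation raises the error by at most $\varepsilon/2$. Apply Theorem 3.3 with accuracy $\varepsilon/2$. ∎
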